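# The sharp threshold for manifold stability of full Procrustes means

Claude

*Autonomous unpublished manuscript*

## Abstract

On Kendall's shape space $\Sigma_m^k$, $k>m\ge 3$, full Procrustes means, unlike intrinsic and Ziezold means, can be singular although regular shapes occur with positive probability. First we show that all full Procrustes means, even local ones, are regular if singular shapes have probability at most $1/(k-1)$, and that no larger bound suffices. Then we show that stability is lost by a jump: if the $\delta$-neighborhood of the singular part has probability at most $1/(k-1)$, every global mean has distance at least $\arctan\big(\sin\delta/(3(k-1))\big)$ from the singular part. For small $\delta$ we find the worst possible distance up to an absolute factor, for every probability up to the threshold. Finally, if regular shapes have positive probability, all global means are regular whenever the distribution is supported in a ball of radius less than $\pi/4$ (for $m=3$ or $k=m+1$) or less than $\arctan(1/\sqrt2)$ (in all other cases). Both radii are sharp. The results hold for populations and samples, and need neither a density nor uniqueness of the mean.

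## 1 Three Means on Kendall's Shape Space

Suppose that $k>m\ge3$, put $N=k-1$, and let $X$ be a random element of the unit sphere $S_m^k$ in the space of real $m\times N$ matrices. We write $\langle x,y\rangle=\operatorname{tr}(xy^T)$, $|x|$ for the corresponding norm, $\|x\|$ for the operator norm and $\|x\|_*$ for the sum of the singular values. Kendall's shape space $\Sigma_m^k=S_m^k/SO(m)$ carries the intrinsic distance
$$d([x],[y])=\arccos c(x,y),\qquad c(x,y):=\max_{g\in SO(m)}\langle x,gy\rangle .$$
The three fundamental types of means (Huckemann (2011a)) are given by the following sets of pre-shapes $p\in S_m^k$.

| intrinsic | Ziezold | full Procrustes |
|---|---|---|
| $\arg\min \mathbb E\big(\arccos^2c(p,X)\big)$ | $\arg\max \mathbb E\big(c(p,X)\big)$ | $\arg\max \mathbb E\big(c(p,X)^2\big)$ |

Sample means are the means of the empirical distribution. We set $\Phi(p):=\mathbb E(c(p,X)^2)$ and call a local maximizer of $\Phi$ on $S_m^k$ a *local* full Procrustes mean. Without this adjective, means are global.

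The function $c$ is defined for all $m\times N$ matrices, and it is positively homogeneous and subadditive in each argument. If $\sigma_1\ge\dots\ge\sigma_m$ are the singular values of $xy^T$, then $c(x,y)=\sigma_1+\dots+\sigma_{m-1}+\operatorname{sign}\det(xy^T)\,\sigma_m$, cf. Kendall et al. (1999). In particular,
$$c(x,y)\ge 0,\qquad\text{and}\qquad c(x,y)=\|xy^T\|_*\ \text{ if }\operatorname{rank}(xy^T)<m. \tag{1}$$
We say that $y$ is in *optimal position* to $x$ if $\langle x,y\rangle=c(x,y)$. In that case $xy^T$ is symmetric.

The *manifold part* $\Sigma^*$ consists of the *regular* shapes, those of rank at least $m-1$. Its complement $\Sigma^0$ is the *singular part*. For $1\le r\le m-2$, denote by $\rho_r(x)$ the intrinsic distance from $[x]$ to the shapes of rank at most $r$. By the Eckart–Young theorem,
$$\sin\rho_r(x)=\min_{\operatorname{rank}z\le r}|x-z|=\Big(\sum_{i>r}\sigma_i(x)^2\Big)^{1/2}. \tag{2}$$
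Thus $\rho_{m-2}$ is the distance to $\Sigma^0$.

## 2 Manifold Stability and the Central Limit Theorem

The central limit theorem for mean shapes is formulated in a chart of $\Sigma^*$ (Bhattacharya and Patrangenaru (2005); Huckemann (2011b)). A two-sample test based on it therefore requires that the means involved are regular.

**Definition** (Huckemann (2011a, 2012)). A type of mean is *manifold stable* on a class of distributions if, for every distribution in the class with $\mathbb P\{[X]\in\Sigma^*\}>0$, all means of this type lie in $\Sigma^*$.

Table 1 lists the closest earlier results.

| source | type of mean | condition for regularity, given $\mathbb P\{[X]\in\Sigma^*\}>0$ |
|---|---|---|
| Huckemann (2011a, Theorem 3.1) | intrinsic, Ziezold | finite samples |
| Huckemann (2012) | intrinsic, Ziezold | at most countably many point masses on $\Sigma^0$ |
| Van et al. (2025), cf. Lytchak and Huckemann (2025) | intrinsic | none |
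| Huckemann (2011a, Theorem 3.1) | full Procrustes | finite samples in which some regular datum is not orthogonal to the mean |
| as reported in Huckemann (2011a, Section 5) | full Procrustes | non-vanishing density |

Table 1: *Known conditions for manifold stability on $\Sigma_m^k$.*

For full Procrustes means, the first condition involves the unknown mean and the second excludes samples. Some condition is necessary.

**Example 2.1** (Huckemann (2012, Section 4.4)). On $\Sigma_3^4$, give probability $2/3$ to a collinear shape and $1/3$ to a planar shape at distance $\pi/2$ from it. Then the collinear shape is the full Procrustes mean.

Huckemann (2012) conjectured that stability holds for sufficiently concentrated distributions, and Hundrieser et al. (2024) remark that it appears to hold in most applications. We determine how much probability on $\Sigma^0$ can be tolerated (Theorem 3.1) and how much spread (Theorem 4.1). Theorem 5.1 shows that these results are sharp. All three are stated for every rank $1\le r\le m-2$, and manifold stability is the case $r=m-2$.

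## 3 Manifold Stability up to Probability $1/(k-1)$

For $0\le\varepsilon\le1/N$ define
$$\kappa_r(\varepsilon):=\min_{1\le\theta\le N-r}\frac{1-\varepsilon(N-\theta)}{\sqrt\theta}.$$
This function decreases from $\kappa_r(0)=(N-r)^{-1/2}$ to $\kappa_r(1/N)=1/N$. In particular, it does not vanish at the right endpoint.

**Theorem 3.1.** *Let $k>m\ge3$, $N=k-1$ and $1\le r\le m-2$.*

*(i) If $\mathbb P\{\operatorname{rank}X\le r\}\le1/N$, then every local full Procrustes mean has rank greater than $r$.*

*(ii) If $0<\delta<\pi/2$ and $\mathbb P\{\rho_r(X)<\delta\}\le\varepsilon\le 1/N$, then every full Procrustes mean $p$ satisfies*
$$\tan\rho_r(p)\ \ge\ \frac13\,\kappa_r(\varepsilon)\sin\delta\ \ge\ \frac{\sin\delta}{3N}.$$

The proof compares a mean with configurations that have an additional row. This is a standard device in low-rank optimization (Journée et al. (2010)), as is the use of random directions for such comparisons (e.g. McRae and Boumal (2023)). The matrix
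$$C:=\mathbb E(X^TX),\qquad \operatorname{tr}C=1,$$
which gives the mean in the rank-one case (e.g. Kueng and Ferrie (2015)), will measure the cost of the additional row.

We write $(q;y)$ for the matrix with the rows of $q$ above those of $y$, and complete it with zero rows whenever an $m\times N$ matrix is needed. For a subspace $U\subset\mathbb R^N$, the orthogonal projections onto $U$ and $U^\perp$ are $P_U$ and $P_\perp$.

**Lemma 3.2.** *(a) If $L$ is a square submatrix of a real matrix $M$, then*
$$\big|(\operatorname{tr}L)^2-\operatorname{tr}(L^2)\big|\le\|M\|_*^2-|M|^2 .$$

*(b) Let $q$ have at most $m-2$ rows, all lying in a subspace $U\subset\mathbb R^N$. For $x\in S_m^k$ let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $(xU)^\perp$, and put $a=\|qx^T\|_*$. Then for all $u\in\mathbb R^N$,*
$$c\big((q;u^T),x\big)^2\ \ge\ a^2+|xu|^2+2a\,|\Pi xu| .$$

*Proof.* (a) With the second exterior power $\Lambda^2L$, the left-hand side equals
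$$2|\operatorname{tr}\Lambda^2L|\le2\|\Lambda^2L\|_*=2\sum_{i<j}\sigma_i(L)\sigma_j(L).$$
The right-hand side equals $2\sum_{i<j}\sigma_i(M)\sigma_j(M)$, and $\sigma_i(L)\le\sigma_i(M)$ for all $i$.

(b) Let $M=qx^T$, $s=\operatorname{rank}M$, $y=xu$ and $M^+=(M;y^T)$. By (1), the left-hand side is $\|M^+\|_*^2$. The rows of $M$ lie in $xU$, so the distance $y_0$ of $y$ from their span is at least $|\Pi y|$.

Apply orthogonal transformations to the rows of $M$ and to the columns of $M^+$ so that $M$ becomes $\operatorname{diag}(\sigma_1,\dots,\sigma_s)$ bordered by zeros, and entry $s+1$ of $y$ becomes $y_0$. The first $s$ rows, the last row and the first $s+1$ columns then form a triangular matrix with diagonal $\sigma_1,\dots,\sigma_s,y_0$. For this submatrix, (a) gives
$$a^2-|M|^2+2ay_0\le\|M^+\|_*^2-|M|^2-|y|^2 ,$$
which yields the assertion. $\square$

Part (a) of the next lemma is the orthogonality criterion of Huckemann (2011a, Theorem 3.1), here for populations, local means and all ranks.

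**Lemma 3.3.** *Let $p$ be a local full Procrustes mean of rank $s\le m-2$, with row space $U$, and let $\lambda=\Phi(p)$. Then*

*(a) $XP_U=0$, and hence $c(p,X)=0$, almost surely on $\{\operatorname{rank}X>s\}$;*

*(b) $\lambda I-C$ is positive semidefinite.*

*Proof.* After a rotation, $p=(q;0)$ where $q$ has $s$ rows. Put $w=c(p,X)=\|qX^T\|_*$, and let $\Pi$ be the projection onto $(XU)^\perp$. For $u\in\mathbb R^N$ and small $h>0$, local maximality gives $\mathbb E\big(c((q;hu^T),X)^2\big)\le\lambda(1+h^2|u|^2)$. By Lemma 3.2(b),
$$2h\,\mathbb E\big(w|\Pi Xu|\big)+h^2u^TCu\le h^2\lambda|u|^2 .$$
This implies (b). Dividing by $h$ and letting $h\to0$, with $u$ running through a basis, we also obtain $w\,\Pi X=0$ a.s. If $\operatorname{rank}X>s\ge\dim XU$, then $\Pi X\neq0$. Hence $w=0$, which means $XP_U=0$. $\square$

*Proof of Theorem 3.1(i).* Assume that $p=(q;0)$ is a local mean of rank $s\le r$, keep the notation of Lemma 3.3, and put $B=\{\operatorname{rank}X\le s\}$. The lemma gives
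$$\frac1N\le\lambda=\mathbb E(w^2 1_B)\le\mathbb P(B)\le\frac1N .$$
So equality holds throughout. Hence $C=\lambda I$, and almost surely $[X]=[p]$ on $B$ and $XP_U=0$ off $B$.

Let $y$ be a matrix with two rows in $U^\perp$, and let $z=(q;hy)$. On $B$ we have $c(z,X)\ge1$ and $yX^T=0$. Off $B$ we have $c(z,X)=h\|yX^T\|_*$, by (1). For small $h>0$, local maximality therefore gives
$$\lambda+h^2\,\mathbb E\|yX^T\|_*^2\le\lambda(1+h^2|y|^2)=\lambda+h^2\,\mathbb E|yX^T|^2 .$$
Thus $yX^T$ has rank at most one a.s. Letting the rows of $y$ run through all pairs from a basis of $U^\perp$, we find that $X=XP_\perp$ has rank one a.s. off $B$. This contradicts the definition of $B$, because $\mathbb P(B)<1$. $\square$

*Proof of Theorem 3.1(ii).* Let $\lambda=\Phi(p)\geq 1/N$, $t=\rho_r(p)<\pi/2$ and $A=\lambda I-C$. Rotate $p$ so that its rows are orthogonal with nonincreasing lengths, and write $p=(q;v)$ where $q$ has $r$ rows. By (2), $|q|=\cos t$ and $|v|=\sin t$. Using a measurable selection, assume that $X$ is in optimal position to $p$. Put
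$$w=\langle p,X\rangle,\qquad a=\|qX^T\|_*,\qquad D=\lambda|q|^2-\mathbb E(a^2).$$

*Step 1: consequences of maximality.* By homogeneity,
$$\mathbb E\big(c(z,X)^2\big)\le\lambda|z|^2\qquad\text{for all }z. \tag{3}$$
In particular $D\ge0$. Taking $z$ with a single row shows that $A$ is positive semidefinite.

Moreover $A\ne0$. Otherwise (3) would give $\mathbb E\|yX^T\|_*^2\le\mathbb E|yX^T|^2$ for all $y$ with two rows. Then $X$ would have rank one a.s., contrary to $\mathbb P\{\rho_r(X)\ge\delta\}>0$.

Finally, $w\ge 0$, the Cauchy–Schwarz inequality and (3) give $\langle z,\mathbb E(wX)\rangle\le\mathbb E(w\,c(z,X))\le\lambda|z|$, with equality for $z=p$. Hence
$$\mathbb E(wX)=\lambda p. \tag{4}$$

*Step 2: the loss from deleting $v$.* We claim that
$$D\le2\operatorname{tr}(vAv^T)\le2\|A\|\sin^2t. \tag{5}$$
Split the symmetric matrix $pX^T$ into blocks, with $qX^T=(M_{11}\ M_{12})$ and $vX^T=(M_{21}\ M_{22})$. Put $a_0=\operatorname{tr}M_{11}$ and $b_0=\operatorname{tr}M_{22}$. Then $w=a_0+b_0$, and (4) yields
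$$\lambda|q|^2-\mathbb E(a_0^2)=\mathbb E(a_0b_0)=\lambda|v|^2-\mathbb E(b_0^2).$$
Apply Lemma 3.2(a) to the symmetric submatrices $M_{11}$ of $qX^T$ and $M_{22}$ of $vX^T$. This gives
$$a^2\ge a_0^2+|M_{12}|^2,\qquad b_0^2+|M_{21}|^2\ge2|vX^T|^2-\|vX^T\|_*^2 .$$
Since $|M_{12}|=|M_{21}|$, we conclude that
$$D\le\lambda|v|^2-\mathbb E\big(b_0^2+|M_{21}|^2\big)\le\lambda|v|^2-2\operatorname{tr}(vCv^T)+\mathbb E\|vX^T\|_*^2 .$$
As $v$ has fewer than $m$ rows, (1) and (3) bound the last term by $\lambda|v|^2$. This proves (5).

*Step 3: the gain from a random row.* Choose an $r$-dimensional subspace $U$ containing the rows of $q$, and let $\Pi$ project onto $(XU)^\perp$. Lemma 3.2(b) and (3) give
$$2\,\mathbb E\big(a|\Pi Xu|\big)\le D+u^TAu\qquad\text{for all }u\in\mathbb R^N. \tag{6}$$
We have $\Pi XP_\perp=\Pi X$. Since $X-\Pi X$ has rank at most $r$, (2) shows that $|\Pi X|\ge\sin\rho_r(X)$.

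Let $\zeta$ be a standard Gaussian vector in $U^\perp$, independent of $X$. For a fixed matrix $T$, the singular value decomposition and the concavity of the square root give $\mathbb E|T\zeta|\ge\sqrt{2/\pi}\,|TP_\perp|$. Averaging (6) over $u=h\zeta$ yields
$$2h\sqrt{2/\pi}\;\mathbb E\big(a\sin\rho_r(X)\big)\le D+h^2\operatorname{tr}(AP_\perp)\qquad\text{for all }h>0.$$
Optimizing over $h$ and using (5), we obtain
$$\mathbb E\big(a\sin\rho_r(X)\big)\le\sqrt{\pi\,\|A\|\operatorname{tr}(AP_\perp)}\;\sin t. \tag{7}$$

*Step 4: the trace of $A$.* Put $\theta=\operatorname{tr}A/\lambda=N-1/\lambda>0$. All eigenvalues of $A$ lie in $[0,\lambda]$. Hence $\|A\|\le\lambda\min(1,\theta)$ and $\operatorname{tr}(AP_\perp)\le\lambda\min(N-r,\theta)$. So both $\|A\|$ and $\sqrt{\|A\|\operatorname{tr}(AP_\perp)}$ are at most
$$\Gamma:=\lambda\sqrt{\min(1,\theta)\,\min(N-r,\theta)}>0 .$$
With $\kappa=\kappa_r(\varepsilon)$ we have
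$$\lambda-\varepsilon=\lambda\big(1-\varepsilon(N-\theta)\big)\ge\kappa\,\Gamma. \tag{8}$$
For $1\le\theta\le N-r$ this is the definition of $\kappa$. For $\theta>N-r$ the bracket is at least its value at $N-r$, which is at least $\kappa\sqrt{N-r}$. For $\theta<1$ the hypothesis $\varepsilon N\le1$ gives $1-\varepsilon N+\varepsilon\theta\ge\theta(1-\varepsilon N+\varepsilon)\ge\theta\kappa$.

Since $0\le a\le\cos t$,
$$\sin\delta\,\big(\mathbb E(a^2)-\varepsilon\cos^2t\big)\le\sin\delta\;\mathbb E\big(a^21_{\{\rho_r(X)\ge\delta\}}\big)\le\cos t\;\mathbb E\big(a\sin\rho_r(X)\big).$$
Insert $\mathbb E(a^2)=\lambda\cos^2t-D$ together with (5), (7) and (8), and divide by $\Gamma\cos^2t$. The result is
$$(\kappa-2\tan^2t)\sin\delta\le\sqrt\pi\,\tan t .$$
If $\tan t<\frac13\kappa\sin\delta$, then $\kappa\le1$ would give $\frac79\le\frac13\sqrt\pi$, which is false. $\square$

For samples we obtain a criterion that can be checked by counting.

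**Corollary 3.4.** *(a) If at most $n/(k-1)$ of $n$ shapes in $\Sigma_m^k$ are singular, then all of their local full Procrustes sample means are regular.*

*(b) Let $X_1,\dots,X_n$ be independent copies of $X$, and let $\mathbb P\{\rho_r(X)<\delta\}\le\varepsilon$ with $0<\delta<\pi/2$ and $0<\varepsilon<1/N$. Then, with probability at least $1-e^{-nH}$, all full Procrustes sample means $p_n$ satisfy $\tan\rho_r(p_n)\ge\sin\delta/(3N)$. Here*
$$H=\frac1N\log\frac1{N\varepsilon}+\Big(1-\frac1N\Big)\log\frac{1-1/N}{1-\varepsilon}>0 .$$

*Proof.* Apply Theorem 3.1 to the empirical distribution. In (b), Chernoff's bound shows that more than $n/N$ data satisfy $\rho_r<\delta$ with probability at most $e^{-nH}$. $\square$

The need for a threshold is tied to the exponent two in $\Phi$.

**Proposition 3.5.** *Let $\psi:[0,1]\to\mathbb R$ be nondecreasing and Lipschitz, with $(\psi(b+h)-\psi(b))/h^2\to\infty$ as $h\downarrow0$ for every $b\in[0,1)$. If $1\le r\le m-2$ and $\mathbb P\{\operatorname{rank}X>r\}>0$, then every local maximizer of $p\mapsto\mathbb E\,\psi(c(p,X))$ on $S_m^k$ has rank greater than $r$.*

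*Proof.* Let $p=(q;0)$ have rank at most $r$, with $U$, $w$ and $\Pi$ as in the proof of Lemma 3.3. There is a unit vector $u$ such that $y=|\Pi Xu|$ is positive with positive probability. For $0<h\le1$ and $p_h=(q;hu^T)/\sqrt{1+h^2}$, Lemma 3.2(b) gives
$$c(p_h,X)\ge\frac{w+hy}{\sqrt{1+h^2}}\ge w+hy-h^2 .$$
Hence $\big(\psi(c(p_h,X))-\psi(w)\big)/h^2$ is bounded below by a constant. On $\{y>0\}$, where $w\le|XP_U|<1$, it tends to infinity. By Fatou's lemma, $p$ is not a local maximizer. $\square$

The choices $\psi(b)=-\arccos^2b$ and $\psi(b)=b$ recover the stability of intrinsic and Ziezold means. The proposition also covers $\psi(b)=b^\gamma$ for all $1\le\gamma<2$. So in this family the full Procrustes mean is exactly where unconditional stability ends.

## 4 Manifold Stability for Concentrated Shapes

Now we allow any probability less than one on the singular part and restrict the spread instead. Lemma 3.3(a) and the triangle inequality already give stability in balls of radius less than $\pi/6$. The exact radius is
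$$R_r:=\begin{cases}\pi/4&\text{if } r=1\text{ or } r=N-2,\\ \arctan(1/\sqrt2)\approx35.26^\circ&\text{otherwise.}\end{cases}$$
For $r=m-2$, the first case is $m=3$ or $k=m+1$.

**Theorem 4.1.** *Let $k>m\ge3$, $1\le r\le m-2$ and $\mathbb P\{\operatorname{rank}X>r\}>0$. If $d([o],[X])\le R$ a.s. for some $o\in S_m^k$ and some $R<R_r$, then every full Procrustes mean has rank greater than $r$.*

*Proof.* Assume that $p$ is a mean of rank $s\le r$ with row space $U$. Put $\lambda=\Phi(p)$ and $b=|oP_U|^2$. By Lemma 3.3(a), the ball contains a shape $[x_0]$ of rank greater than $r$ with $x_0P_U=0$. This has two consequences:
$$s+r+1\le N,\qquad\qquad \cos R\le c(o,x_0)\le|oP_\perp|,\ \text{ i.e. }\ b\le\sin^2R. \tag{9}$$

First let $s=1$, and let the unit vector $e$ span $U$. Then $e^TCe=\lambda$, so $Ce=\lambda e$ by Lemma 3.3(b). Put $B=\{Xe\ne0\}$ and $C'=\mathbb E(X^TX\,1_B)$. Then $\mathbb P(B)>0$ and $C'e=\lambda e$. The largest eigenvalue $\lambda'$ of $C'$ on $U^\perp$ satisfies $\lambda'\le\lambda$ and $\lambda+\lambda'\le\operatorname{tr}C'=\mathbb P(B)$.

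By Lemma 3.3(a), $X$ has rank one a.s. on $B$, and there $c(o,X)=|oX^T|$. Since $R<\pi/4$, we have $b<1/2$ by (9). Therefore
$$\mathbb P(B)\cos^2R\le\operatorname{tr}(oC'o^T)\le b\lambda+(1-b)\lambda'\le\frac{\lambda+\lambda'}2\le\frac{\mathbb P(B)}2 ,$$
contradicting $R<\pi/4$.

Now let $s\ge2$. Then (9) gives $2\le r\le N-3$, so $R_r=\arctan(1/\sqrt2)$. Decompose
$$o=z+\tfrac12\,oP_\perp,\qquad z=oP_U+\tfrac12\,oP_\perp,\qquad |z|^2=b+\frac{1-b}4 .$$
Since $c(p,X)\le|XP_U|$, we have $\mathbb E|XP_\perp|^2\le1-\lambda$. By subadditivity, almost surely
$$\cos R\le c(o,X)\le c(z,X)+\tfrac12\sqrt{1-b}\;|XP_\perp| .$$
Take $L^2$ norms and use (3), which holds for every full Procrustes mean. With the Cauchy–Schwarz inequality,
$$\cos R\le\sqrt\lambda\,|z|+\sqrt{1-\lambda}\;\frac{\sqrt{1-b}}2\le\sqrt{|z|^2+\frac{1-b}4}=\sqrt{\frac{1+b}2}.$$
Together with (9), this gives $2\cos^2R\le1+\sin^2R$, that is, $\cos^2R\le2/3$. This contradicts $R<\arctan(1/\sqrt2)$. $\square$

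## 5 Where Stability Fails for Full Procrustes Means

**Theorem 5.1.** *Let $k>m\ge3$, $N=k-1$ and $1\le r\le m-2$. In each of the following cases there is a finitely supported $X$ as described.*

*(i) For every $\varepsilon\in(1/N,1)$: $X$ has rank one with probability $\varepsilon$ and is regular otherwise, and its unique full Procrustes mean shape has rank one.*

*(ii) For every $\varepsilon\in[0,1/N]$ and all sufficiently small $\delta>0$: $\mathbb P\{\rho_r(X)<\delta\}=\varepsilon$, and every full Procrustes mean $p$ satisfies $\tan\rho_r(p)\le\frac32\kappa_r(\varepsilon)\sin\delta$.*

*(iii) For every $R>R_r$: $[X]$ lies in a ball of radius $R$, $\mathbb P\{\operatorname{rank}X>r\}>0$, and every full Procrustes mean has rank at most $r$.*

*Proof.* Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. For small $\eta>0$ and distinct indices $l_0,\dots,l_i$, with $i<m$, define the pre-shape
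$$x(l_0,\dots,l_i):=\big(\sqrt{1-i\eta^2}\;e_{l_0}^T;\ \eta e_{l_1}^T;\ \dots;\ \eta e_{l_i}^T\big),$$
which has rank $i+1$. Let $\beta_l=|pe_l|$ and $\xi_l=|Xe_l|$ be the lengths of the columns of $p$ and $X$, and put $K=\mathbb E(\xi\xi^T)$. Then $|\beta|=1$ and
$$c(p,X)\le\beta^T\xi,\qquad\Phi(p)\le\beta^TK\beta,\qquad\Phi(x(1))=K_{11}. \tag{10}$$

(i) Give probability $\varepsilon$ to $x(1)$. For each $l=2,\dots,N$, give probability $(1-\varepsilon)/(N-1)$ to one pre-shape $x(l,l_1,\dots,l_{m-2})$ not involving the index $1$. Such pre-shapes exist because $N\ge m$.

Then $K$ is block diagonal with $K_{11}=\varepsilon$, and the other block tends to $\frac{1-\varepsilon}{N-1}I$ as $\eta\to0$. Since $\frac{1-\varepsilon}{N-1}<\varepsilon$, it follows from (10) that $[x(1)]$ is the only mean for small $\eta$.

(ii) Let $\theta$ attain the minimum defining $\kappa=\kappa_r(\varepsilon)$, and let $j=\lfloor\theta\rfloor\ge\theta/2$. Then $(1-\varepsilon(N-j))/\sqrt j\le\sqrt2\,\kappa$. If $j=N-1$, put $\alpha=1$. Otherwise choose $\alpha\in(1/(N-j),1)$ close to the left endpoint. In both cases we can arrange that
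$$\alpha>\varepsilon,\qquad \frac{1-\varepsilon/\alpha}{\sqrt j}<\frac32\,\kappa. \tag{11}$$
Put $\eta=\sin\delta$ and $J=\{r+1,\dots,r+j\}$, and distribute the probability as follows:

- $\varepsilon$ on $x(1)$;
- $(\alpha-\varepsilon)/j$ on $x(1,\dots,r,l)$, for each $l\in J$;
- $(1-\alpha)/(N-1-j)$ on one $x(l,l_1,\dots,l_r)$ not involving the index $1$, for each $l\in\{2,\dots,N\}\setminus J$ (if there is any such $l$).

For small $\eta$, all atoms other than $x(1)$ have $\rho_r=\delta$. As $\eta\to0$, the off-diagonal entries of $K$ are $O(\eta)$ and $K_{11}=\alpha+O(\eta^2)$. For $l\in J$,
$$K_{ll}=O(\eta^2),\qquad K_{l1}=\frac{\alpha-\varepsilon}{j}\,\eta+O(\eta^3).$$
For the other $l\ge2$ we have $K_{ll}\to(1-\alpha)/(N-1-j)<\alpha$. Moreover, $K_{l1}=0$ if $l>r+j$.

Let $p$ be a mean. Then $\lambda=\Phi(p)\ge K_{11}$. Identity (4) holds for every mean, with $X$ in optimal position, and together with (10) it gives $\lambda\beta_l\le(K\beta)_l$. Hence
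$$(K_{11}-K_{ll})\beta_l\le\sum_{l'\ne l}K_{ll'}\beta_{l'}\qquad(l\ge2).$$
This first shows that $\beta_l=O(\eta)$ for all $l\ge2$, uniformly over the means. The right-hand side is therefore at most $K_{l1}+O(\eta^2)$. Consequently $\beta_l\le(1-\varepsilon/\alpha)\eta/j+O(\eta^2)$ for $l\in J$, and $\beta_l=O(\eta^2)$ for $l>r+j$. By (2),
$$\sin\rho_r(p)\le\Big(\sum_{l>r}\beta_l^2\Big)^{1/2}\le\frac{1-\varepsilon/\alpha}{\sqrt j}\,\eta+O(\eta^2),$$
and the assertion follows from (11).

(iii) If $R_r=\pi/4$, we adapt Example 2.1. Give probability $2/3$ to $x(1)$ and $1/3$ to $x_0=x(2,\dots,r+2)$. Both lie within distance $\pi/4$ of $(x(1)+x_0)/\sqrt2$. Since $\Phi(p)\le\frac23\beta_1^2+\frac13(1-\beta_1^2)$, the only mean is $[x(1)]$.

Otherwise $2\le r\le N-3$. For $0<\varphi<\pi/4$ put $f_\pm=\cos\varphi\,e_2\pm\sin\varphi\,e_3$ and
$$x_\pm=\tfrac1{\sqrt2}\big(e_1^T;\,f_\pm^T\big),\qquad x_0=x(3,\dots,r+3),\qquad o=\tfrac1{\sqrt3}\big(e_1^T;\,\sqrt2\,e_3^T\big).$$
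By (1),
$$c(o,x_\pm)=\frac1{\sqrt6}+\frac{\sin\varphi}{\sqrt3},\qquad c(o,x_0)=\sqrt{\tfrac23(1-r\eta^2)} .$$
Both tend to $\sqrt{2/3}=\cos R_r$ as $\varphi\to\pi/4$ and $\eta\to0$. Fix $\varphi$ and $\eta$ such that the three shapes lie within distance $R$ of $[o]$. Give probability $\tau$ to $x_0$ and $(1-\tau)/2$ to each of $x_\pm$.

We have $c(p,x_\pm)\le(\beta_1+|pf_\pm|)/\sqrt2$, and the average of $|pf_+|^2$ and $|pf_-|^2$ is $\beta_2^2\cos^2\varphi+\beta_3^2\sin^2\varphi$. With $L=(1+\cos^2\varphi)/2$, Minkowski's inequality and the Cauchy–Schwarz inequality yield
$$\Phi(p)\le(1-\tau)L\big(\beta_1^2+\beta_2^2+\beta_3^2\tan^2\varphi\big)+\tau\sum_{l\ge3}\beta_l^2 .$$
Choose $\tau>0$ with $\tau<(1-\tau)L(1-\tan^2\varphi)$. Then $\Phi(p)\le(1-\tau)L$, with strict inequality unless $\beta_l=0$ for all $l\ge3$. The value $(1-\tau)L$ is attained by the normalization of $(e_1^T;\cos\varphi\,e_2^T)$. So every mean has rank at most $2\le r$. $\square$

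For rational $\varepsilon$, the probabilities in all of these examples can be chosen rational. The examples are then empirical distributions, so the bounds are sharp for samples as well.

## 6 Discussion

Theorems 3.1 and 5.1 describe a discontinuous transition. Fix a small $\delta$, and let the $\delta$-neighborhood of $\Sigma^0$ have probability $\varepsilon$. For $\varepsilon\le1/(k-1)$, the smallest possible value of $\tan d([p],\Sigma^0)/\sin\delta$ over all such distributions and their means $p$ lies between $\frac13\kappa_{m-2}(\varepsilon)$ and $\frac32\kappa_{m-2}(\varepsilon)$. It is of order $(k-m+1)^{-1/2}$ at $\varepsilon=0$, and still of order $1/k$ at the threshold. For $1/(k-1)<\varepsilon<1$ it is zero. The threshold and the radii $R_r$ are exact, while the constants $1/3$ and $3/2$ have not been optimized.

For two-sample tests, note that the hypotheses of Theorem 3.1 are preserved under mixtures. If both groups satisfy them, then so does the pooled sample, and the pooled mean is regular too. In the noise-free version of the simulation on $\Sigma_3^4$ in Huckemann (2011a, Section 4), where the test based on full Procrustes means lost most of its power, seven of the twelve pooled shapes are singular. This is well above the threshold $1/3$.

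Our results settle the regularity hypothesis of the central limit theorem for the classes of distributions considered. Its other hypotheses, uniqueness of the mean and smoothness of $\Phi$ near it, have to be verified separately.

## References

Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. *Ann. Statist.* 33, 1225–1259.

Huckemann, S. F. (2011a). Manifold stability and the central limit theorem for mean shape.

Huckemann, S. F. (2011b). Inference on 3D Procrustes means: tree bole growth, rank deficient diffusion tensors and perturbation models. *Scand. J. Statist.* 38, 424–446.

Huckemann, S. F. (2012). On the meaning of mean shape: manifold stability, locus and the two sample test. *Ann. Inst. Statist. Math.* 64, 1227–1259. Preprint version arXiv:1002.0795.

Hundrieser, S., Eltzner, B. and Huckemann, S. F. (2024). A lower bound for estimating Fréchet means. arXiv:2402.12290.

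Journée, M., Bach, F., Absil, P.-A. and Sepulchre, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* 20, 2327–2351.

Kendall, D. G., Barden, D., Carne, T. K. and Le, H. (1999). *Shape and Shape Theory*. Wiley.

Kueng, R. and Ferrie, C. (2015). Near-optimal quantum tomography: estimators and bounds. arXiv:1503.00677.

Lytchak, A. and Huckemann, S. F. (2025). Zero probability of the cut locus of a Fréchet mean on a Riemannian manifold. arXiv:2508.00747.

McRae, A. D. and Boumal, N. (2023). Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941.

Van, D. T., Pal, S., Eltzner, B. and Huckemann, S. F. (2025). Two-sample tests for optimal lifts, manifold stability and reverse labeling reflection shape. arXiv:2503.17879.
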